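# The Sample Cost of Unknown Clusters in Invariant Risk Minimization: An Exponential Threshold in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Invariant Risk Minimization (IRM) identifies invariant features from the exact distributions of $d_{\rm sp}+2K^2$ environments, where $d_{\rm sp}$ is the spurious dimension and the environments form $K$ unknown clusters. We show that this guarantee has no version with polynomially many samples. We study a Gaussian instance with one invariant feature and a fixed number of equal-size clusters, whose regressors lie near a fixed sub-Gaussian profile of variance $b^2\le1$. Suppose that there are $N=d_{\rm sp}+K+m$ environments, with feature variances uniform on $[1-\delta,1+\delta]$. Up to a factor polynomial in $N$, the number of samples needed per environment is
$$\min\{\delta^{-2},\,(K^2e^{-b^2})^{N/m}\}.$$
Below this threshold, every estimator returns a feature that is asymptotically purely spurious. Above it, the invariant feature can be recovered. When the clusters are known, polynomially many samples suffice for every $\delta$. We also show that, for small regressors and bounded $m$, the penalized form of Clustered IRM needs an exponentially large penalty weight, even with infinite data and constant $\delta$.

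## 1 Introduction

A predictor that relies on spurious correlations can fail when the data distribution changes. IRM addresses this by searching for features on which one regressor is optimal in every training environment (Arjovsky et al., 2019). For linear models, the number of environments it needs is of order $d_{\rm sp}$ (Arjovsky et al., 2019; Rosenfeld et al., 2021).

Murata, Nitanda and Suzuki (2025) let the regressor depend on an unknown partition of the environments into $K$ clusters. Their method, Clustered IRM, optimizes jointly over the partition and the features. They assume linear mixing, absolutely continuous environment parameters, and nonempty clusters with distinct predictors. They then prove that the population problem with squared loss removes all spurious features and recovers the partition from $d_{\rm sp}+2K^2$ environments. The price of not knowing the clusters thus appears to be independent of the dimension. They leave finite samples open.

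There is a reason to expect finite samples to behave differently. A generic-position argument excludes each of the roughly $K^N$ wrong partitions with probability one, so their number does not matter. With finite samples, invariance can only be checked up to a tolerance. Each wrong partition then has a small chance of making a spurious feature look invariant, and these chances add up. We determine the size of this effect.

### Main Contributions

All results concern the Gaussian model of Section 2, with $K$ fixed and $N=d_{\rm sp}+K+m$. The first two assume equal-size clusters and regressors near a sub-Gaussian profile.

- **A lower bound for all estimators.** Slightly below $n_*=\min\{\delta^{-2},(K^2e^{-b^2})^{N/m}\}$ samples per environment, no estimator has nonvanishing correlation with the invariant feature (Theorem 4.1). Here "slightly" means a polynomial factor. For exponentially small $\delta>0$, this gives instances with $d_{\rm sp}+2K^2$ environments that satisfy every assumption of Murata et al. and require exponentially many samples.
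- **A matching upper bound.** Clustered IRM with a tolerance attains the exponential term, including its base. A covariance estimator attains $\delta^{-2}$ (Theorem 4.2). For superpolynomially small $\delta$, polynomial sample size therefore requires a surplus of $m=\Theta(d_{\rm sp}/\log d_{\rm sp})$ environments. With known clusters, $m=1$ suffices.
- **A lower bound on the penalty weight.** Suppose that the regressors are at most $1/4$ in absolute value and $m$ is bounded. For every $\delta\le1/2$, the penalized population objective of Murata et al. selects spurious features unless its weight is exponential in $d_{\rm sp}$ (Theorem 4.4).

### Related Work

Ahuja et al. (2021) study the sample complexity of ordinary IRM, and Kamath et al. (2021) show that its constraints are fragile under sampling. Zhou et al. (2026) obtain parametric minimax rates for invariant subspaces under curvature and separation assumptions, as well as a conditional computational lower bound. These works have no hidden partition, and our lower bound needs no computational assumption. The use of covariance differences in Theorem 4.2(3) follows Wang et al. (2022).

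The regression vectors in our model form a "parallel pancakes" mixture (Diakonikolas et al., 2017), with one point per environment. Davis et al. (2021) cluster such mixtures when the number of points exceeds the dimension $d$ by a logarithmic factor. The closest result is that of Zadik et al. (2022). They recover the hidden direction from $d+1$ points when the offsets lie on a lattice and the noise is zero or exponentially small, and they show that $d-1$ points do not suffice for exact recovery. Diakonikolas and Kane (2022) give a related lattice algorithm. Our results show how small the noise *must* be, as a function of the surplus, for $K$ unknown offsets. To our knowledge, this threshold was not previously known.

Scales of the form $2^{-N/m}$ are familiar from Gaussian vector balancing (Costello, 2009; Turner et al., 2020). Bogdanov, Rosen and Vafa use a second moment argument to show that a planted balancing vector is undetectable, and Lemma A.4 is an analogue for projections. Non-Gaussian projections of Gaussian data are studied by Bickel et al. (2018). Our lower bound builds on the likelihood-ratio method of Banks et al. (2018) and Perry et al. (2018), including the latter's use of sub-Gaussian priors. A jump from no recovery to full recovery is known in sparse regression (Reeves et al., 2019).

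## 2 Notation and Problem Settings

**Notation.** We write $p=d_{\rm sp}$, $d=p+1$ and $N=p+K+m$, with $m\ge1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a labeling $z:[N]\to[K]$, let $P_z$ be the orthogonal projection onto the vectors in $\mathbb R^N$ that are constant on each cluster, and let $P_z^\perp=I-P_z$.

We fix $K\ge2$ and let $p\to\infty$. The parameters $m,n,\delta,\lambda$ may depend on $p$. Implicit constants may depend on $K$ and on the vector $\bar\beta$ of Section 4. "With high probability" means with probability tending to one.

### 2.1 Problem Settings and Motivations

**Model.** The unknown parameters are an orthogonal matrix $\Psi^*\in\mathbb R^{d\times d}$, a surjective labeling $z^*:[N]\to[K]$, and regressors $\beta\in\mathbb R^K$. Let $\delta\in[0,1/2]$. For each environment $e$, draw independently
$$g_e\sim\mathcal N(0,I_p),\qquad a_e,s_e\sim\mathrm{Unif}[1-\delta,1+\delta].$$
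Given these, the environment generates data as follows:

- $Z^e_{\rm inv}\sim\mathcal N(0,a_e)$, $Z^e_{\rm sp}\sim\mathcal N(0,s_eI_p)$ and $\xi^e\sim\mathcal N(0,1)$ are independent;
- $\varepsilon^e=g_e^\top Z^e_{\rm sp}+\xi^e$;
- $Y^e=\beta_{z^*(e)}Z^e_{\rm inv}+\varepsilon^e$;
- $X^e=\Psi^*(Z^e_{\rm inv},Z^e_{\rm sp})$.

The learner observes $n$ independent copies of $(X^e,Y^e)$ for each $e$.

**Remark (Relation to the original model).** This is the model of Murata et al. with $d_{\rm inv}=1$, zero intercepts, and $\mu_e=\mathbb E[\varepsilon^eZ^e_{\rm sp}]=s_eg_e$. Since $(\varepsilon^e,Z^e_{\rm sp})$ is jointly Gaussian, one may equally generate $Z^e_{\rm sp}$ from $\varepsilon^e$. Their diversity assumption requires $(\mu_e,a_e,s_e)_e$ to have a density, which holds for every $\delta>0$. The spurious correlations vary by order one however small $\delta$ is.

**Objectives.** Let $w^*$ be the first column of $\Psi^*$, so that $w^{*\top}X^e=Z^e_{\rm inv}$. A feature extractor is a unit vector $w$, and its spurious part has norm
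$$\mathrm{sp}(w)=\sqrt{1-\langle w,w^*\rangle^2}.$$
We ask how large $n$ must be to achieve $\mathrm{sp}(\hat w)\to0$.

## 3 Clustered IRM with a Tolerance and with a Penalty

Let $\hat\theta_e$ be the least squares estimate in environment $e$, and put $\hat{\mathcal L}^e(c,w)=\frac12\|cw-\hat\theta_e\|^2$. Up to an additive constant, this is the plug-in risk of the predictor $cw^\top X$ under identity covariance. With $\tau=N^2/\sqrt n$, consider
$$\min_{\|w\|=1,\ c\in\mathbb R^K,\ z\text{ surjective}}\ \sum_e\hat{\mathcal L}^e(c_{z(e)},w)\quad\text{s.t.}\quad\sum_e\big(\partial_c\hat{\mathcal L}^e(c_{z(e)},w)\big)^2\le\tau^2.\tag{1}$$
Let $\hat\Theta$ have rows $\hat\theta_e^\top$. For fixed $(w,z)$, the cluster means of $\hat\Theta w$ minimize both sums. Hence (1) is equivalent to
$$\max_{w,z}\ \|P_z\hat\Theta w\|\quad\text{s.t.}\quad\|P_z^\perp\hat\Theta w\|\le\tau.\tag{2}$$

**The penalized objective.** In practice, Murata et al. use soft assignments and a penalty. Let $\mathcal L^e(c,w)=\frac12\mathbb E(cw^\top X^e-Y^e)^2$. The population version of their objective is
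$$F_\lambda(w,c,q)=\frac1N\sum_{e,k}q^e_k\mathcal L^e(c_k,w)+\frac\lambda2\max_e\sum_k\big(q^e_k\,\partial_c\mathcal L^e(c_k,w)\big)^2,\tag{3}$$
where each $q^e$ is a probability vector on $[K]$. Restricting $q^e$ to softmax outputs does not change the infimum. We omit intercepts, which here only increase the risk.

We impose $\|w\|=1$ in (3). Some normalization is necessary, since replacing $(c,w)$ by $(c/t,tw)$ preserves the risk and multiplies the penalty by $t^2$.

## 4 Theoretical Analysis

The proofs are given in Section A.

**Assumption 1 (Balanced clusters).** $K$ divides $N$, and every true cluster has $N/K$ environments.

**Assumption 2 (Sub-Gaussian regressors).** $\|\beta-\bar\beta\|_\infty\le1/N$, where $\bar\beta\in\mathbb R^K$ is a fixed vector with distinct entries such that
$$\frac1K\sum_ke^{t\bar\beta_k}\le e^{t^2/2}\qquad\text{for all }t\in\mathbb R.$$

Assumption 2 says that the invariant coefficient varies across environments no more than a spurious coefficient does. It implies $0<b^2\le1$, where $b^2=\frac1K\sum_k\bar\beta_k^2$.

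For example, it holds for centered, equally spaced entries of variance at most one. Indeed, if $\bar\beta_k=h(2k-K-1)$, the left side equals
$$\frac{\sinh(Kht)}{K\sinh(ht)}=\prod_{j\ge1,\ K\nmid j}\Big(1+\frac{K^2h^2t^2}{\pi^2j^2}\Big)\le e^{b^2t^2/2}.$$

Define
$$\Lambda=K^2e^{-b^2}\ge4/e,\qquad n_*=\min\{\delta^{-2},\Lambda^{N/m}\},\qquad C=8K^2,$$
with $\delta^{-2}=\infty$ when $\delta=0$.

**Theorem 4.1 (Lower bound).** *Draw independently $\Psi^*$ from Haar measure, $z^*$ uniformly subject to Assumption 1, and $\beta$ uniformly subject to Assumption 2. If $1\le n\le N^{-C}n_*$, then every unit-vector estimator $\hat w$ satisfies*
$$\mathbb E\langle\hat w,w^*\rangle^2\to0.$$

The estimator may know $K$, $\bar\beta$ and $\delta$, and may use unlimited computation. The next theorem shows that the bound is tight up to the polynomial factor.

**Theorem 4.2 (Upper bounds).** *Under Assumptions 1 and 2, each of the following holds with high probability, uniformly in $\Psi^*$, $z^*$ and $\beta$.*

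1. *If $n\ge N^C\Lambda^{N/m}$, then (1) is feasible. Every solution has the true partition and satisfies $\mathrm{sp}(\hat w)\le2N^4/\sqrt n$.*
2. *If $z$ is fixed to $z^*$ in (1), the same conclusions hold whenever $n\ge N^{10}$.*
3. *If $\delta>0$ and $n\ge N^C\delta^{-2}$, an estimator based on one sample covariance matrix satisfies $\mathrm{sp}(\hat w)\le1/N$.*

The proofs explain the three parts of the exponential term.

- There are about $K^N$ partitions.
- A wrong partition admits a nearly invariant feature with probability about $n^{-m/2}$.
- For a typical wrong partition, that feature predicts as well as the true one with probability about $e^{-Nb^2/2}$.

The product equals one at $n=\Lambda^{N/m}$.

**Corollary 4.3.** *In the setting of Theorem 4.1, suppose that $m\le p$.*

1. *Let $N=d_{\rm sp}+2K^2$ and $0<\delta\le\Lambda^{-N/(2m)}$. All assumptions of Murata et al. hold. Nevertheless, every estimator has $\mathrm{sp}(\hat w)\to1$ in probability whenever $n\le N^{-C}\Lambda^{N/(2K^2-K)}$.*
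2. *Suppose that $\delta$ is superpolynomially small. If $m=o(p/\log p)$ and $n$ is polynomial in $p$, every estimator has $\mathrm{sp}(\hat w)\to1$ in probability. If $m=\Omega(p/\log p)$, then (1) achieves $\mathrm{sp}(\hat w)\to0$ in probability with polynomial $n$.*

For two clusters with regressors near $\pm1$, the threshold in the first statement is $(4/e)^{d_{\rm sp}/6}$ up to a polynomial factor. Revealing the partition makes the same instance learnable with polynomially many samples.

**Remark (Other regressors).** For any fixed $\beta$ with distinct entries and any surjective $z^*$, Theorem 4.2(1) holds with $K^2$ in place of $\Lambda$ (see Section A.3). Since $b$ can be arbitrarily small in Theorem 4.1, no smaller base works in general.

Constant $\delta$ makes the statistical problem easy, by Theorem 4.2(3). It does not repair objective (3). The next theorem needs neither Assumption 1 nor Assumption 2.

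**Theorem 4.4 (Penalty weight).** *Let $\delta\in[0,1/2]$ and $\max_k|\beta_k|\le1/4$. Call a point near-optimal if its value in (3) is within $1/16$ of the infimum. Each of the following holds with high probability.*

1. *If $1\le\lambda\le N^{-4}(4/e)^{N/(N-p+1)}$, every near-optimal point has $\mathrm{sp}(w)\ge1/21$.*
2. *If the assignments $q^e$ are fixed to the true labels, $m\ge K$ and $\lambda\ge N^8$, every near-optimal point has $\mathrm{sp}(w)\le1/N$.*

At $N=d_{\rm sp}+2K^2$, the weight must therefore exceed $N^{-4}(4/e)^{N/(2K^2+1)}$ when the clusters are unknown. A polynomial weight suffices when they are known.

## 5 Limitations and Future Work

The threshold is proved for fixed $K$ and one invariant feature. In our model that feature explains a fraction of order $1/p$ of the response variance, as does each spurious coordinate. Much stronger invariant signals can make clustering easy.

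The exponential lower bound for all estimators needs exponentially small $\delta$. Theorem 4.2(3) shows that this restriction is necessary in this model.

The results concern the additive term in the number of environments. They do not contradict the order $O(d_{\rm sp}+K^2)$, since polynomially many samples suffice here with about $2d_{\rm sp}$ environments.

We have not optimized the polynomial factors, and we do not claim that the exponent in Theorem 4.4 is tight. We give no efficient algorithm for (1) and report no experiments.

## 6 Conclusion

In a Gaussian instance of Clustered IRM, we determined the number of samples needed per environment up to a polynomial factor. When variances are nearly constant, an unknown partition costs either superpolynomially many samples or an additional number of environments of order $d_{\rm sp}/\log d_{\rm sp}$. The dimension-free overhead of the population theory therefore does not extend to polynomial sample sizes.

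## References

Ahuja, K., Wang, J., Dhurandhar, A., Shanmugam, K., and Varshney, K. R. (2021). Empirical or invariant risk minimization? A sample complexity perspective. *ICLR*.

Arjovsky, M., Bottou, L., Gulrajani, I., and Lopez-Paz, D. (2019). Invariant risk minimization. arXiv:1907.02893.

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*.

Bickel, P. J., Kur, G., and Nadler, B. (2018). Projection pursuit in high dimensions. *PNAS*.

Bogdanov, A., Rosen, A., and Vafa, N. Statistically undetectable backdoors in deep neural networks. Preprint.

Costello, K. P. (2009). Balancing Gaussian vectors. *Israel Journal of Mathematics*.

Davis, D., Díaz, M., and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

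Diakonikolas, I. and Kane, D. M. (2022). Non-Gaussian component analysis via lattice basis reduction. *COLT*.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Kamath, P., Tangella, A., Sutherland, D., and Srebro, N. (2021). Does invariant risk minimization capture invariance? *AISTATS*.

Murata, T., Nitanda, A., and Suzuki, T. (2025). Clustered invariant risk minimization. *AISTATS*.

Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*.

Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Rosenfeld, E., Ravikumar, P., and Risteski, A. (2021). The risks of invariant risk minimization. *ICLR*.

Turner, P., Meka, R., and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. *COLT*.

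Wang, H., Si, H., Li, B., and Zhao, H. (2022). Provable domain generalization via invariant-feature subspace recovery. *ICML*.

Zadik, I., Song, M. J., Wein, A. S., and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.

Zhou, Y., Li, B., Hu, H.-M., Wang, H., Zhang, X., and Zhang, R. (2026). Is spurious correlation removal always learnable? arXiv:2606.12930.

## A Theoretical Analysis

Let $x\in\mathbb R^N$ have entries $x_e=\beta_{z^*(e)}$, and let $M\in\mathbb R^{N\times p}$ have rows $g_e^\top$. Then
$$Y^e=\theta_e^\top X^e+\xi^e,\qquad\theta_e=\Psi^*(x_e,g_e).$$
Let $\Theta$ have rows $\theta_e^\top$. For a unit vector $w=\Psi^*(\rho,v)$, we have $\Theta w=\rho x+Mv$ and $\mathrm{sp}(w)=\|v\|$. We use the standard fact that $\|M\|\le3\sqrt N$ with high probability.

Under Assumptions 1 and 2, put $\bar x_e=\bar\beta_{z^*(e)}$. Then
$$\|x-\bar x\|\le N^{-1/2},\qquad\|x\|^2=Nb^2+O(1).$$
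Let $\Delta>0$ be the smallest gap between entries of $\bar\beta$.

We also use an elementary observation. If two partitions into $K$ nonempty blocks differ, then each has a block that meets two blocks of the other.

### A.1 Preliminary Lemmas

The *type* of a pair of labelings $(z,z')$ is the law $\pi$ of $(J,J')=(z(e),z'(e))$ for uniform $e\in[N]$. There are at most $(N+1)^{K^2}$ types. Let $I(\pi)$ be the mutual information of $J$ and $J'$.

**Lemma A.1.** *Fix a balanced labeling $z$.*

1. *At most $K^Ne^{-NI(\pi)}$ labelings $z'$ give type $\pi$.*
2. *There are at least $K^N(N+1)^{-K}$ balanced labelings.*
3. *$\mathbb E\big[(\mathbb E[\bar\beta_J\mid J'])^2\big]\le2I(\pi)$.*

*Proof.* The count in (1) is a product of multinomial coefficients. It is at most $e^{NH(J'\mid J)}$, and $H(J'\mid J)\le\log K-I(\pi)$.

For (2), the balanced multinomial coefficient is the largest of at most $(N+1)^K$ coefficients that sum to $K^N$.

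For (3), the Gibbs variational inequality and Assumption 2 give
$$t\,\mathbb E[\bar\beta_J\mid J'=l]-t^2/2\le\mathrm{KL}\big(\pi(\cdot\mid l)\,\|\,\mathrm{Unif}[K]\big).$$
Maximize over $t$ and average over $l$. Since $J$ is uniform, the right side averages to $I(\pi)$. ∎

Let $Q$ be the law of an $N\times\ell$ standard Gaussian matrix, with $\ell\ge3$. Fix $\gamma\in(0,1)$. For a unit vector $w\in\mathbb R^\ell$ and $y\in\mathbb R^N$, let $\mathbb P_{w,y}$ be the law of a matrix with independent rows distributed as $\mathcal N(\sqrt\gamma\,y_ew,\ I-\gamma ww^\top)$. Put $L_{w,y}=d\mathbb P_{w,y}/dQ$. The next lemma is a form of Mehler's formula.

**Lemma A.2.** *With $r=\gamma\langle w,w'\rangle$,*
$$\mathbb E_Q[L_{w,y}L_{w',y'}]=(1-r^2)^{-N/2}e^{\varphi_r(y,y')},\qquad\varphi_r(y,y')=\frac{r\langle y,y'\rangle}{1+r}-\frac{r^2\|y-y'\|^2}{2(1-r^2)}.$$
*Moreover, $\varphi_{-r}(y,y')=\varphi_r(y,-y')$. If $w,w'$ are independent and uniform on the sphere, then $r$ has density at most $\gamma^{-1}\kappa_\ell(1-r^2)^{(\ell-3)/2}$ on $[-\gamma,\gamma]$, where $\kappa_\ell\sim\sqrt{\ell/(2\pi)}$.*

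*Proof.* Consider one row $t\sim\mathcal N(0,I_\ell)$. With independent standard normals $\zeta,\zeta'$, let
$$A=\sqrt\gamma\,w^\top t+\sqrt{1-\gamma}\,\zeta,\qquad A'=\sqrt\gamma\,w'^\top t+\sqrt{1-\gamma}\,\zeta'.$$
The law of $t$ given $A=y_e$ is that of row $e$ under $\mathbb P_{w,y}$. By Bayes' rule, the likelihood ratio of the row is the conditional density of $A$ at $y_e$ given $t$, divided by its marginal density.

The expected product of the two ratios is therefore the joint density of $(A,A')$ divided by the product of its marginals. These variables are standard normal with correlation $r$. Multiplying over rows gives
$$(1-r^2)^{-N/2}\exp\frac{2r\langle y,y'\rangle-r^2(\|y\|^2+\|y'\|^2)}{2(1-r^2)}.$$
This proves the formula and the symmetry.

Finally, $\langle w,w'\rangle$ has density $\kappa_\ell(1-u^2)^{(\ell-3)/2}$ at $u$, and $1-(r/\gamma)^2\le1-r^2$. ∎

**Lemma A.3.** *Let $G$ be a $(p+h-1)\times p$ standard Gaussian matrix, with $h\ge1$. For $1\le j\le p$, the probability that $G$ has at least $j$ singular values at most $t$ is at most $p^j(t\sqrt p)^{j(h+j-1)}$.*

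*Proof.* On this event, $\|Gv\|\le t\|v\|$ on a $j$-dimensional subspace. Let $B\in\mathbb R^{p\times j}$ be a basis matrix of it, and choose a set $S$ of $j$ rows maximizing $|\det B_S|$. The matrix $BB_S^{-1}$ is the identity on the rows in $S$. By Cramer's rule, all its entries are at most one in absolute value.

Thus each column of $G$ indexed by $S$ lies within $t\sqrt p$ of the span of the columns outside $S$. This span has codimension $h+j-1$. A standard Gaussian vector in $\mathbb R^k$ has norm at most $u$ with probability at most $u^k$. For fixed $S$, condition on the columns outside $S$ and multiply the $j$ resulting bounds. A union bound over $S$ finishes the proof. ∎

In particular, a standard Gaussian matrix with $p$ columns and at least $p$ rows has smallest singular value at least $N^{-2}$, with probability at least $1-N^{-1/2}$.

### A.2 Proof of Theorem 4.1

**Strategy.** We replace the data by a Gaussian observation of $\Theta$. We then show that two independent posterior draws of $w^*$ are nearly orthogonal, using a restricted second moment. Pairs with the same partition determine the threshold. The remaining pairs contribute an exponentially small amount.

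Since $n\ge1$, the hypothesis implies
$$N^m\le\Lambda^{N/C},\qquad\text{and hence}\qquad m=o(N).\tag{4}$$

**Step 1: Reduction to a Gaussian observation.** The conditional law of $Y^e$ given $X^e$ does not depend on $a_e$ or $s_e$. Also, $u-\log(1+u)\le u^2$ for $|u|\le1/2$. Given all parameters, the KL divergence of the data from the data with $a_e=s_e=1$ is therefore at most
$$Nnd\delta^2/2\le N^{2-C}.$$
By Pinsker's inequality, we may assume $\delta=0$.

The design matrices $\mathbf X_e\in\mathbb R^{n\times d}$ are now standard Gaussian and independent of the parameters. Put $\sigma^2=1/(nN^3)$. By Markov's inequality applied to $\sum_e\|\mathbf X_e\|_F^2$, all of them satisfy $\sigma\|\mathbf X_e\|\le1$ with probability at least $1-1/N$.

Suppose that we are given independent observations $\tilde\theta_e\sim\mathcal N(\theta_e,\sigma^2I)$. On the event above, we can generate responses with the correct conditional law as
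$$\mathbf Y_e=\mathbf X_e\tilde\theta_e+\mathcal N(0,\ I-\sigma^2\mathbf X_e\mathbf X_e^\top).$$
It thus suffices to treat randomized estimators based on the $\tilde\theta_e$.

Let $\gamma=1/(1+\sigma^2)\ge1/2$, and let $T$ have rows $\sqrt\gamma\,\tilde\theta_e^\top$. Given $(w^*,x)$, the law of $T$ is $\mathbb P_{w^*,x}$ with $\ell=p+1$. Furthermore,
$$(1-\gamma)^{-1}=1+nN^3\le2N^{3-C}\Lambda^{N/m}.\tag{5}$$

**Step 2: Reduction to a restricted second moment.** Let $(w,z,\beta)$ and $(w',z',\beta')$ be independent draws from the prior, with corresponding vectors $x,x'$. For fixed $\epsilon\in(0,1)$, define
$$S_\epsilon=\mathbb E\big[\mathbf 1_{|\langle w,w'\rangle|\ge\epsilon}\ \mathbb E_Q[L_{w,x}L_{w',x'}]\big].$$
Let $L$ be the prior average of $L_{w,x}$. The probability that two conditionally independent posterior draws have overlap at least $\epsilon$ in absolute value is
$$\mathbb E_Q\Big[L^{-1}\,\mathbb E_{\rm prior}\big[\mathbf 1_{|\langle w,w'\rangle|\ge\epsilon}L_{w,x}L_{w',x'}\big]\Big].$$
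The integrand is at most $L$. Splitting according to whether $L\le\sqrt{S_\epsilon}$ bounds this probability by $2\sqrt{S_\epsilon}$.

Put $\Gamma=\mathbb E[w^*w^{*\top}\mid T]$. Then $\|\Gamma\|_F^2$ is the conditional mean squared overlap of two posterior draws. Hence every estimator satisfies
$$\mathbb E\langle\hat w,w^*\rangle^2=\mathbb E[\hat w^\top\Gamma\hat w]\le\big(\mathbb E\|\Gamma\|_F^2\big)^{1/2}\le\big(\epsilon^2+2\sqrt{S_\epsilon}\big)^{1/2}.$$

It remains to prove $S_\epsilon\to0$ for each $\epsilon$. Put $\nu=(m+K+2)/2$. Lemma A.2 gives
$$S_\epsilon\le O(\sqrt N)\sum_\pm\int_{\epsilon/2}^\gamma(1-r^2)^{-\nu}\,\mathbb E\,e^{\varphi_r(x,\pm x')}\,dr.\tag{6}$$
Fix one of the two signs.

**Step 3: Equal partitions.** By Lemma A.1(2), $z$ and $z'$ induce the same partition with probability at most $K!(N+1)^KK^{-N}$. In that case
$$\|x\mp x'\|^2=(N/K)\|\beta\mp\Pi\beta'\|^2$$
for a permutation matrix $\Pi$ determined by $z$ and $z'$.

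The first term of $\varphi_r$ is at most $\|x\|\|x'\|/2=Nb^2/2+O(1)$. The density of $\beta'$ is at most $(N/2)^K$, so
$$\mathbb E_{\beta'}\exp\Big(-\frac{r^2\|x\mp x'\|^2}{2(1-r^2)}\Big)\le\Big(\frac N2\Big)^K\Big(\frac{2\pi K(1-r^2)}{Nr^2}\Big)^{K/2}.$$
Note that $K^{-N}e^{Nb^2/2}=\Lambda^{-N/2}$. The contribution of equal partitions to (6) is therefore at most
$$O_\epsilon(N^{2K})\,\Lambda^{-N/2}\int_0^\gamma(1-r)^{-(m+2)/2}\,dr\le O_\epsilon(N^{2K})\,\Lambda^{-N/2}(1-\gamma)^{-m/2}.$$
By (5), this is at most $O_\epsilon(N^{2K})(2N^{3-C})^{m/2}$. It tends to zero because $m\ge1$ and $C>4K+3$.

**Step 4: Different partitions.** Fix the type $\pi$ of $(z,z')$, and put
$$u=\pm\,b^{-2}\,\mathbb E[\bar\beta_J\bar\beta_{J'}]\in[-1,1],\qquad D=\|\bar x\mp\bar x'\|^2=2Nb^2(1-u).$$
Some block of $z'$ meets two blocks of $z$, so $D\ge\Delta^2/2$. Since $\|x\mp x'\|\ge\sqrt D-2N^{-1/2}$, we have $\|x\mp x'\|^2\ge3D/4$ for large $N$. Also, $\langle x,\pm x'\rangle=Nb^2u+O(1)$.

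Define
$$f(r,u)=\frac{ru}{1+r}-\frac{r^2(1-u)}{2(1-r^2)},\qquad y=\frac{r^2}{1-r^2},\qquad R=(1+y)^\nu e^{-yD/8}.$$
The preceding estimates give $\varphi_r(x,\pm x')\le Nb^2f(r,u)-yD/8+O(1)$. By Lemma A.1, type $\pi$ has probability at most $(N+1)^Ke^{-NI(\pi)}$. Its contribution to the integrand in (6) is thus at most
$$O(N^K)\,R\,\exp\big\{N\big(b^2f(r,u)-I(\pi)\big)\big\}.\tag{7}$$

Let $\eta=\frac14\log\Lambda=\frac12(\log K-b^2/2)>0$. For a coupling of two uniform laws on $[K]$, the equality $u=1$ forces $\bar\beta_J=\pm\bar\beta_{J'}$ almost surely. Then $J'$ determines $J$, and $I(\pi)=\log K$. By compactness of the set of couplings, there is $u_0\in(0,1)$, independent of $N$, such that $u\ge u_0$ implies $I(\pi)\ge\log K-\eta$.

*Case $u\ge u_0$.* Since $f\le1/2$, we have $b^2f-I(\pi)\le-\eta$. Maximizing over $y$ and using $\nu=o(N)$ gives
$$R\le e^{\Delta^2/16}(16\nu/\Delta^2)^\nu=O(N^\nu).$$
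By (4), $N^\nu\le N^{(K+2)/2}\Lambda^{N/(2C)}\le N^{(K+2)/2}e^{\eta N/2}$. Hence (7) is exponentially small.

*Case $u<u_0$.* Now $D/8\ge\nu$ for large $N$, so $R\le1$.

If $u\le0$, then $f\le-r^2/2\le-\epsilon^2/8$, and (7) is exponentially small.

Suppose that $0<u<u_0$. Lemma A.1(3) and the Cauchy–Schwarz inequality give $I(\pi)\ge b^2u^2/2$. Direct expansion shows that
$$f(r,u)-\frac{u^2}2=-\frac{(u-r)^2+r^2u(1-u)}{2(1-r^2)}.$$
The numerator is continuous and positive for $(r,u)\in[\epsilon/2,1]\times[0,u_0]$. So (7) is again exponentially small, uniformly in $r$ and $\pi$.

There are only polynomially many types. Together with Step 3, this proves $S_\epsilon\to0$. ∎

### A.3 Proof of Theorem 4.2

**Strategy.** A wrong partition can solve (2) only if two rare events occur. One Gaussian matrix must be nearly singular, and an independent one must be large on its near-kernel. We multiply these probabilities and sum over partitions.

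Let $\Sigma_e$ be the covariance of $X^e$. The mean of the inverse Wishart distribution gives, conditionally on the environment parameters,
$$\mathbb E\|\hat\theta_e-\theta_e\|^2=\frac{\operatorname{tr}\Sigma_e^{-1}}{n-d-1}\le\frac{4d}n.$$
Hence $\|\hat\Theta-\Theta\|\le\tau$ with high probability. On this event $(w^*,z^*)$ is feasible for (2), with value at least $\|x\|-\tau$. Every solution $(w,z)$ therefore satisfies
$$\|P_z^\perp\Theta w\|\le2\tau,\qquad\|P_z\Theta w\|\ge\|x\|-2\tau.\tag{8}$$
Write $w=\Psi^*(\rho,v)$.

**The true partition.** If $z$ induces the true partition, (8) gives $\|P_z^\perp Mv\|\le2\tau$. In an orthonormal basis, $P_z^\perp M$ is a $(p+m)\times p$ standard Gaussian matrix. By Lemma A.3, with high probability
$$\|v\|\le2N^2\tau=2N^4/\sqrt n.$$
This proves statement 2. For statement 1, it remains to exclude wrong partitions.

**One wrong partition.** Fix a surjective $z$ that induces a wrong partition, and let $\alpha_z=\|P_z^\perp x\|$. For large $N$, we have $\Delta/2\le\alpha_z=O(\sqrt N)$.

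Let $U$ be the span of $x$ and the cluster indicators of $z$, which has dimension $K+1$. In orthonormal bases,
$$H=P_UM\qquad\text{and}\qquad G=P_U^\perp M$$
are independent standard Gaussian matrices of sizes $(K+1)\times p$ and $(p+m-1)\times p$. Let $W$ be the span of the right singular vectors of $G$ with singular values at most $N^2\tau$.

Suppose that $\|M\|\le3\sqrt N$ and that some unit $w$ satisfies (8). We claim that, for large $N$,
$$W\ne\{0\}\qquad\text{and}\qquad\|HP_W\|_F^2\ge\alpha_z^2-1.\tag{9}$$

The first inequality in (8) gives
$$\|Gv\|\le2\tau,\qquad|\rho|\alpha_z\le2\tau+3\sqrt N\|v\|.$$
Since $\tau\le N^{-2}$ and $\rho^2+\|v\|^2=1$, the second bound forces $\|v\|\ge1/N$. Thus $G$ has a singular value at most $2N\tau$, and $W\ne\{0\}$. The first bound also gives $\|P_W^\perp v\|\le2/N^2$.

Next, every $y$ in the range of $P_z$ satisfies $|\langle y,x\rangle|\le\|y\|\|P_zx\|$. Its distance from the line $\mathbb Rx$ is therefore at least $\|y\|\alpha_z/\|x\|$. Taking $y=P_z\Theta w$ and using (8), we get
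$$\|Mv\|\ge\operatorname{dist}(\Theta w,\mathbb Rx)\ge\alpha_z-4\tau.$$
It follows that $\|Hv\|\ge\alpha_z-6\tau$, and hence
$$\|HP_Wv\|\ge\alpha_z-6\tau-6N^{-3/2}\ge\alpha_z-1/N.$$
This proves (9).

Put $\omega=N^{9/2}/\sqrt n\le1$. Lemma A.3 gives
$$\Pr(W\ne\{0\})\le N\omega^m,\qquad\Pr(\dim W\ge4)\le N^4\omega^{4m}.$$
Given $G$ with $\dim W\le3$, the variable $\|HP_W\|_F^2$ is chi-squared with at most $3(K+1)$ degrees of freedom. The Chernoff bound with parameter $(1-1/N)/2$ shows that it is at least $\alpha_z^2-1$ with probability $O(N^{3(K+1)/2})e^{-\alpha_z^2/2}$. So (9) has probability at most
$$N^4\omega^{4m}+O(N^{2K+2})\,\omega^me^{-\alpha_z^2/2}.\tag{10}$$

**Summing over partitions.** Let $\pi$ be the type of $(z^*,z)$. By Lemma A.1(3),
$$\|P_z\bar x\|^2=N\,\mathbb E\big[(\mathbb E[\bar\beta_J\mid J'])^2\big]\le2NI(\pi).$$
Hence $\alpha_z^2\ge Nb^2-2NI(\pi)-O(1)$. Lemma A.1(1) now gives
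$$\sum_ze^{-\alpha_z^2/2}\le O(N^{K^2})\,K^Ne^{-Nb^2/2}=O(N^{K^2})\,\Lambda^{N/2}.$$
The hypothesis on $n$ implies $\omega^m\le N^{-(C-9)/2}\Lambda^{-N/2}$. The sum of (10) over $z$ is therefore at most
$$N^{4-2(C-9)}(K/\Lambda^2)^N+O\big(N^{K^2+2K+2-(C-9)/2}\big).$$
Both terms tend to zero, because $\Lambda^2\ge K^4/e^2>K$ and $C=8K^2>2K^2+4K+13$. This proves statement 1.

For the remark on other regressors, use only the condition $W\ne\{0\}$. Its derivation needs only that $\alpha_z$ is bounded away from zero. The union bound becomes $K^NN\omega^m$, which tends to zero when $n\ge N^CK^{2N/m}$.

**The covariance estimator.** We have $\Sigma_1=s_1I+(a_1-s_1)w^*w^{*\top}$, and $|a_1-s_1|\ge\delta/N$ with probability at least $1-1/N$. The sample covariance satisfies $\mathbb E\|\hat\Sigma_1-\Sigma_1\|_F^2=O(N^2/n)$. With high probability, therefore,
$$\|\hat\Sigma_1-\Sigma_1\|\le N^2/\sqrt n\le\delta N^{2-C/2}.$$
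Let $\hat w$ be a unit eigenvector for the eigenvalue of $\hat\Sigma_1$ farthest from its median eigenvalue. Weyl's inequality and the Davis–Kahan theorem give $\mathrm{sp}(\hat w)=O(N^{3-C/2})\le1/N$. This proves statement 3. ∎

### A.4 Proof of Corollary 4.3

In statement 1, the mixing is linear and the environment parameters have a density. The clusters are nonempty, and their regressors are distinct for large $N$. We have $m=2K^2-K$ and $n_*=\Lambda^{N/m}$, so Theorem 4.1 applies.

For statement 2, note that $\log\Lambda^{N/m}=\Theta(p/m)$. If $m=o(p/\log p)$, then $N^{-C}n_*$ eventually exceeds every polynomial, and Theorem 4.1 applies. If $m=\Omega(p/\log p)$, then $N^C\Lambda^{N/m}$ is polynomially bounded, and Theorem 4.2(1) applies. ∎

### A.5 Proof of Theorem 4.4

**Strategy.** We first find a purely spurious feature whose regression coefficient is almost exactly $+1$ or $-1$ in every environment. Clustering by this sign gives a negligible penalty and a lower risk than any nearly invariant feature.

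**Lemma A.4.** *Let $h=N-p+1$ and $1\le\lambda\le N^{-4}(4/e)^{N/h}$. With high probability, there are a unit vector $v\in\mathbb R^p$ and $y\in\{\pm1\}^N$ such that $\|Mv-y\|\le3/\sqrt{\lambda N}$.*

*Proof.* The hypothesis implies $h=o(N)$. Set $1-\gamma=1/(\lambda N^2)$. Let $\mathbb P_1$ be the average of $\mathbb P_{v,y}$, with $\ell=p$, over independent uniform $v$ and $y$.

Under $\mathbb P_1$, we have $Mv=\sqrt\gamma\,y+\sqrt{1-\gamma}\,\zeta$ with $\zeta$ standard Gaussian. The desired event thus has high probability under $\mathbb P_1$. It suffices to show that $L=d\mathbb P_1/dQ$ satisfies $\mathbb E_QL^2\le1+o(1)$, since the total variation distance between $\mathbb P_1$ and $Q$ then tends to zero.

Averaging Lemma A.2 over the signs gives
$$\mathbb E_QL^2\le\frac{\kappa_p}\gamma\int_{-\gamma}^\gamma(1-r^2)^{-(h+2)/2}\psi(r)^N\,dr,\qquad\psi(r)=\frac{e^{r/(1+r)}+e^{-r/(1-r)}}2.$$
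The function $\psi$ is even. It satisfies $\log\psi(r)=-r^2/2+O(r^4)$ near zero, and $\psi(r)\to\sqrt e/2<1$ as $r\uparrow1$.

For $r=\tanh t>0$, the derivative $\psi'(r)$ has the sign of $\sinh(2t)-4t$. Hence $\psi$ decreases on $[0,r_0]$ and increases on $[r_0,1)$, for some $r_0\in(0,1)$.

On $|r|\ge r_0$, we therefore have $\psi\le\sqrt e/2$. This range contributes at most
$$O(\sqrt N)\,(e/4)^{N/2}(1-\gamma)^{-h/2}\le O(N^{1/2-h})\to0.$$

On $|r|\le r_0$, we have $\psi(r)\le e^{-c_0r^2}$ for some constant $c_0>0$, and $(1-r^2)^{-(h+2)/2}\le e^{o(N)r^2}$. Substitute $r=t/\sqrt N$. By dominated convergence, this range contributes
$$\frac{\kappa_p}{\gamma\sqrt N}\big(\sqrt{2\pi}+o(1)\big)=1+o(1).\qquad∎$$

We now prove the theorem. For $w=\Psi^*(\rho,v)$,
$$\mathcal L^e(c,w)=\tfrac12\mathbb E(Y^e)^2-cA_e+\tfrac12c^2V_e,$$
where
$$A_e=a_e\rho x_e+s_eg_e^\top v,\qquad V_e=a_e\rho^2+s_e\|v\|^2.$$
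Since $V_e\ge\max\{a_e\rho^2,1/2\}$, every $c$ satisfies
$$cA_e-\tfrac12c^2V_e\le\frac{A_e^2}{2V_e}\le a_ex_e^2+2s_e^2(g_e^\top v)^2\le\frac3{32}+\frac92(g_e^\top v)^2.$$
Put $F_0=\frac1{2N}\sum_e\mathbb E(Y^e)^2$. On the event $\|M\|\le3\sqrt N$, the risk term of (3) is thus at least
$$F_0-\frac3{32}-\frac{81}2\|v\|^2.\tag{11}$$

**Unknown clusters.** Take $(v_0,y)$ from Lemma A.4. Set $w=\Psi^*(0,v_0)$, $c_1=1$ and $c_2=-1$, and assign environment $e$ to the regressor $y_e$.

The gradient in environment $e$ is $s_e(y_e-g_e^\top v_0)$, so the penalty is $O(1/N)$. The risk in that environment is $\frac12\mathbb E(Y^e)^2-s_e/2+O(N^{-1/2})$. Hence
$$\inf F_\lambda\le F_0-\tfrac14+o(1).$$
By (11), every near-optimal point satisfies
$$\frac{81}2\|v\|^2\ge\frac14-\frac1{16}-\frac3{32}-o(1).$$
Thus $\|v\|^2\ge1/432-o(1)$, which exceeds $1/21^2$ for large $N$.

**Known clusters.** The true parameters have zero penalty and risk at most $F_0$. By (11), a near-optimal point has penalty at most $41$. So for every $e$,
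$$|c_{z^*(e)}V_e-A_e|\le\sqrt{82/\lambda}.$$
Divide by $s_e$. It follows that $Mv$ lies within $O(\sqrt{N/\lambda})$ of the subspace $U$ spanned by the vectors
$$\big(\mathbf 1_{z^*(e)=k}\big)_e\qquad\text{and}\qquad\big((a_e/s_e)\mathbf 1_{z^*(e)=k}\big)_e,\qquad k\in[K].$$
This subspace is independent of $M$ and has codimension at least $N-2K\ge p$. By Lemma A.3, $P_U^\perp M$ has smallest singular value at least $N^{-2}$ with high probability. Therefore $\|v\|=O(N^{5/2}/\sqrt\lambda)\le1/N$ for large $N$. ∎
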